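# Sharp Observation Times for Learning Unobserved Saddle Points and Solution Landscapes of Analytic Energies

Claude

*Autonomous unpublished manuscript*

**Abstract.** A surrogate energy fitted to thermal data may predict saddle points where there are no data. We determine how long a system must be observed before such predictions are correct. The data are one overdamped Langevin path on a torus of fixed dimension, observed continuously from a nondegenerate minimum, and the inverse temperature $\beta$ tends to infinity. Suppose the energy is Morse–Smale and has a known bound on a complex strip. Then a norm-constrained tanh network trained on a path of length polynomial in $\beta$ has the correct graph of critical points and gradient-flow connections with probability tending to one, although the path does not leave its well. The critical power of $\beta$ is an integer, which we characterize. For the barrier height of a saddle point we prove matching upper and lower error bounds. They are governed by the value $\gamma$ of an explicit Green function at the distance from the minimum to the saddle. The threshold time for learning an Eyring–Kramers rate is $(\beta/\log\beta)^{(\log\beta)/\gamma}$. Among Denjoy–Carleman classes, polynomial recovery holds for every a priori bound exactly in the quasianalytic case. In every other case, exponential time is needed once the bound is large.

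## 1. Introduction

Saddle points organize the rare events of a physical system. Those of index one are the transition states between minima, and those of higher index join them into the solution landscape [22]. The high-index saddle dynamics (HiSD) computes saddle points of any index when the energy can be evaluated [23].

For energies known only through data, Liu, Zhang and Zhao [15] fit a tanh network and run HiSD on it. They prove that this NN-HiSD method converges near a saddle point, assuming that the derivatives of the surrogate are accurate there. In their ribosome example the surrogate has transition states that the experiment did not see, and they suggest that these may be new conformational states.

However, thermal data are scarce exactly where this assumption is needed. At inverse temperature $\beta$, leaving a well of depth $D$ takes the Arrhenius time $e^{\beta D+o(\beta)}$ [10]. Can a surrogate find a saddle point that has never been observed, and how much data does that take?

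Earlier work does not settle this question. Statistical results for Morse–Smale complexes [4] and for drift estimation [16] let the amount of data grow in a fixed model, so the saddle regions are eventually sampled. For general reversible chains, estimating the relaxation time requires in the worst case a path at least that long [12]. Xu and Ishikawa [21, Appendix D.6] observe that an unsampled transition layer leaves the barrier height undetermined. On the positive side, classical and quantum spin Hamiltonians can be learned from metastable states [13, 19], but these models have finitely many parameters.

The closest ideas come from stable analytic continuation [6, 18, 1] and its statistical versions [5]; see also [9]. Daskalakis, Kontonis, Tzamos and Zampetakis [5] extrapolate very smooth log-densities from truncated samples by maximum likelihood. Their sample bounds are exponential in the size of the log-density or in the inverse volume of the observed set, and both quantities grow with $\beta$.

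In this paper, we solve the low-temperature problem for a path of length $T$ trapped in one well. The energy belongs to a known compact class of smooth functions on a torus of fixed dimension. There are three main results.

1. **The landscape.** If polynomial time suffices, then the critical observation time is $\beta^{m_*-2}$ on the scale of powers of $\beta$. Here $m_*$ is the order of the Taylor polynomial at the minimum that stably determines the landscape within the class (Theorem 3.6). For a Morse–Smale energy in the class bounded by $B$ on a complex strip, $m_*$ is finite and is asymptotic to an explicit multiple of $\log B$ (Theorem 4.2).
2. **Barriers and rates.** In this analytic class, write $T=(\beta/k)^k$. The optimal error for the barrier of a nondegenerate saddle point is $e^{-\gamma k}$, up to constant factors, when $k$ exceeds a constant and $\log T=O(\log^2\beta)$ (Theorem 4.3). The number $\gamma$ depends only on the width of the strip and the distance to the saddle. It does not involve the barrier height or the index. This gives a quasi-polynomial threshold for Eyring–Kramers rates (Corollary 4.5).
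3. **The role of regularity.** For Morse–Smale energies in a Denjoy–Carleman class, polynomial time suffices for every a priori bound if and only if the class is quasianalytic. Otherwise, for any $u<D$, time $e^{\beta u}$ is insufficient once the bound is large (Theorem 3.7).

All lower bounds apply to every estimation method.

Section 2 describes the data and the surrogate. Section 3 analyzes the learned landscape, and Section 4 proves the sharp estimates for analytic energies. Section 5 treats independent equilibrium snapshots. Section 6 concludes.

## 2. Neural Network-based Surrogate Trained on a Trapped Trajectory

Let $\mathbb T=(\mathbb R/2\pi\mathbb Z)^d$, the natural space for dihedral angles. The norms $|x|$ and $|x|_\infty$ refer to the representative in $[-\pi,\pi]^d$. The unknown energy $E$ has a nondegenerate local minimum, which we place at $0$. For known $\beta\ge1$ and $T\ge1$ we observe
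$$
dX_t=-\nabla E(X_t)\,dt+\sqrt{2/\beta}\,dW_t,\qquad X_0=0,\qquad 0\le t\le T. \tag{2.1}
$$
Let $\mathbb P_f$ be the law of this path when $E$ is replaced by $f$. Unlabelled probabilities and expectations refer to $\mathbb P_E$. If the total variation distance $\mathrm{TV}(\mathbb P_E,\mathbb P_f)$ tends to zero, then any rule for deciding between $E$ and $f$ fails with probability at least $\frac12-o(1)$ under one of them. Our lower bounds take this form.

We train with the loss
$$
\mathcal L(f)=\frac\beta2\big(f(X_T)-f(X_0)\big)+\int_0^T\Big(\frac\beta4|\nabla f|^2-\frac12\Delta f\Big)(X_t)\,dt. \tag{2.2}
$$
By the formulas of Girsanov and Itô, $e^{-\mathcal L(f)}=d\mathbb P_f/d\mathbb P_0$, where $\mathbb P_0$ is the law with zero drift. The loss is convex in $f$. On bounded subsets of $C^2(\mathbb T)$, for every path,
$$
|\mathcal L(f)-\mathcal L(g)|\le C\beta T\|f-g\|_{C^2}. \tag{2.3}
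$$

Let $\Omega=\{z\in(\mathbb C/2\pi\mathbb Z)^d:\ |\operatorname{Im}z_j|<\rho\text{ for all }j\}$ and $\|f\|_\rho=\sup_\Omega|f|$. Our main class is
$$
\mathcal A_\rho(B)=\{f:\ f\text{ is holomorphic on }\Omega,\text{ real on }\mathbb T,\ \|f\|_\rho\le B\}.
$$
It is compact in $C^\infty(\mathbb T)$. As surrogates we use networks
$$
E_{NN}(x)=\sum_\nu a_\nu\tanh\big(w_\nu\cdot\phi(x)+b_0\big),\qquad \phi(x)=(\cos x_j,\sin x_j)_{j\le d}.
$$
A small network trained by convex optimization is enough.

**Proposition 2.1.** *Let $B_0<B$. There is a hidden layer of width at most $C(\log 2\beta T)^{2d}$, independent of $E$ and of the data, with the following property. For every $E\in\mathcal A_\rho(B_0)$, minimizing $\mathcal L$ over the output weights subject to $\|E_{NN}\|_\rho\le B$ gives $\mathcal L(E_{NN})\le\mathcal L(E)+1$.*

**Proof.** Let $F_n$ be the Fejér kernel with multipliers $(1-|j|/n)_+$. For an integer $q\ge2$, the kernel $(qF_{qn}-F_n)/(q-1)$ has $L^1$ norm at most $\frac{q+1}{q-1}$. Its multipliers lie in $[0,1]$, equal $1$ for $|j|\le n$, and vanish for $|j|\ge qn$.

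Fix $q$ with $B_1=(\frac{q+1}{q-1})^dB_0<B$, and convolve $E$ with this kernel in each variable. The result is a trigonometric polynomial $P$ with $\|P\|_\rho\le B_1$. Since $|\hat E(j)|\le B_0e^{-\rho|j|_1}$, we have $\|P-E\|_{C^2}\le Ce^{-\rho n/2}$.

We now use the standard finite-difference construction (see [7]). Choose $b_0$ at which no derivative of $\tanh$, including the zeroth, vanishes. Set $w_\nu=\eta\nu$ for $\nu\in\{0,\dots,qn\}^{2d}$. As $\eta\to0$, the divided difference of order $\alpha$ of these neurons converges uniformly on $\Omega$ to $\tanh^{(|\alpha|)}(b_0)\phi^\alpha$.

The polynomials $P$ form a bounded set in the span of these monomials. Hence one sufficiently small $\eta$ approximates all of them to any prescribed accuracy in $\|\cdot\|_\rho$. Taking $n$ to be a large multiple of $\log 2\beta T$ gives a feasible network within $c/(\beta T)$ of $E$ in $C^2$, with $c$ as small as we wish. Now apply (2.3). ∎

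The NN-HiSD iteration for a saddle point of index $J$ is
$$
x^{(n+1)}=x^{(n)}-\delta t\,\Big(I-2\sum_{i=1}^Jv_i^{(n)}v_i^{(n)\top}\Big)\nabla E_{NN}(x^{(n)}), \tag{2.4}
$$
where the $v_i^{(n)}$ are orthonormal eigenvectors for the $J$ smallest eigenvalues of $\nabla^2E_{NN}(x^{(n)})$.

We define the *solution landscape* of a Morse function as a directed graph. Its vertices are the critical points, labelled by index, and $p\to q$ means that a descending gradient trajectory joins $p$ to $q$. We use these intrinsic connections because the arrows drawn by a particular search depend on its parameters. We write $f\sim E$ if both functions are Morse and their labelled graphs are isomorphic.

A Morse function is *Morse–Smale* if its stable and unstable manifolds meet transversally. Its gradient flow is then structurally stable [17]. In particular, for Morse–Smale $E$ there is $\varepsilon_0>0$ such that
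$$
\|\nabla(f-E)\|_{C^1}<\varepsilon_0\quad\Longrightarrow\quad f\sim E. \tag{2.5}
$$

## 3. Convergence Analysis of the Learned Solution Landscape

The following assumptions hold throughout.

**Assumption 3.1.** $E$ belongs to a known compact set $\mathcal C\subset C^\infty(\mathbb T)$, and $0$ is a nondegenerate local minimum of $E$.

**Assumption 3.2.** The surrogate is *admissible*: $E_{NN}\in\mathcal C$ and $\mathcal L(E_{NN})\le\mathcal L(E)+1$.

Assumption 3.2 concerns only the constraint and the training loss. Every minimizer of $\mathcal L$ over $\mathcal C$ is admissible. For $\mathcal C=\mathcal A_\rho(B)$, so is the network of Proposition 2.1. Constants $c,C>0$ may depend on $\mathcal C$ and $E$, but never on $\beta$ or $T$.

Put $V=E-E(0)$, and let $U_u$ be the component of $\{V<u\}$ containing $0$. The *depth* $D$ of the well is the supremum of those $u$ for which $0$ is the only critical point in $\overline{U_u}$. Thus $0<D\le\max V$. Let $\tau_u$ be the exit time from $U_u$.

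**Lemma 3.3.** *For $0<u<D$ and $0<\theta<1$ there are $c,C$ such that*
$$
\mathbb P(\tau_u\le T)\le CTe^{-\theta\beta u},\qquad \sup_{t\ge0}\mathbb E\big[e^{c\beta|X_t|^2};\,t<\tau_u\big]\le C.
$$

**Proof.** On $\overline{U_u}$ we have $V\ge c|x|^2$ and $|\nabla E|^2\ge cV$. Let $F=e^{\theta\beta V}$, and let $\mathcal G=-\nabla E\cdot\nabla+\beta^{-1}\Delta$ be the generator. On $U_u$,
$$
\mathcal GF+F=F\big(1+\theta\Delta E-\theta(1-\theta)\beta|\nabla E|^2\big)\le e^{\theta\beta V}(C-c\beta V)\le C'.
$$
Dynkin's formula gives $\mathbb EF(X_{T\wedge\tau_u})\le1+C'T$. Since $F=e^{\theta\beta u}$ on $\partial U_u$, the first bound follows. Applied to $e^tF$, the same formula gives $\mathbb E[F(X_t);t<\tau_u]\le1+C'$, which implies the second. ∎

Fix $u_0<D$ so small that $\overline{U_{u_0}}$ lies in a ball on which $\nabla^2E\ge\frac12\nabla^2E(0)$. Put $\tau=\tau_{u_0}$ and $c_0=u_0/4$. For $T\le e^{c_0\beta}$ and integers $j\ge1$, Lemma 3.3 yields
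$$
\mathbb P(\tau\le T)\le Ce^{-c_0\beta},\qquad \mathbb E\big[|X_t|^{2j};\,t<\tau\big]\le(Cj/\beta)^j. \tag{3.1}
$$
The lemma also shows that if $\log T=o(\beta)$, the path stays in any fixed neighborhood of $0$ with probability tending to one.

The next lemma describes what the path cannot detect.

**Lemma 3.4.** *For smooth $h$ and $0<u<D$,*
$$
\mathrm{TV}(\mathbb P_E,\mathbb P_{E+h})\le\mathbb P(\tau_u\le T)+\Big(\beta\int_0^T\mathbb E\big[|\nabla h(X_t)|^2;\,t<\tau_u\big]dt\Big)^{1/2}.
$$

**Proof.** For any event $A$, the event $A\cap\{\tau_u>T\}$ is determined by the path stopped at $T\wedge\tau_u$. Hence $\mathbb P_E(A)-\mathbb P_{E+h}(A)$ is at most $\mathbb P(\tau_u\le T)$ plus the total variation distance between the stopped laws. By Girsanov's theorem their relative entropy is $\frac\beta4\mathbb E\int_0^{T\wedge\tau_u}|\nabla h(X_t)|^2dt$. Pinsker's inequality finishes the proof. ∎

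In the other direction, training determines a Taylor polynomial of $E$ at $0$. We use the Remez inequality of Brudnyi and Ganzburg [3]: if $Q\subset\mathbb R^d$ is a cube, $S\subset Q$ has $|S|\ge|Q|/2$, and $P$ is a real polynomial of degree at most $m$, then
$$
\sup_Q|P|\le(8d)^m\sup_S|P|. \tag{3.2}
$$
Let $N$ be the smallest size of a $(\beta T)^{-1}$-net of $\mathcal C$ in the $C^2$ norm, with points in $\mathcal C$.

**Lemma 3.5.** *There are $C_0,C,c$ with the following property. Let $T\le e^{c_0\beta}$ and $1\le\ell\le\beta$, and put*
$$
r=\sqrt{\ell/\beta},\qquad Q=[-r,r]^d,\qquad \sigma^2=e^{C_0\ell}\,\frac{\ell+\log N}{T}.
$$
*Suppose $\sigma<1$. With probability at least $1-Ce^{-c\ell}$, for every admissible surrogate and every $m\ge1$,*
$$
\sup_{z\in\mathbb C^d,\ |z|_\infty\le r}|P_m(z)|\le C^m\Big(\frac\sigma\beta+r\sup_Q|\nabla(h-P_m)|\Big). \tag{3.3}
$$
*Here $h=E_{NN}-E-(E_{NN}-E)(0)$, and $P_m$ is its Taylor polynomial of degree $m$ at $0$.*

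**Proof.** Put $H=\ell+\log N$.

*Step 1: the error along the path.* We follow the usual likelihood argument on a net (cf. [20]). For a net point $f$, write $g=f-E$ and $I=\frac\beta4\int_0^T|\nabla g(X_t)|^2dt$. Then
$$
\mathcal L(f)-\mathcal L(E)=M+I,\qquad M=\sqrt{\beta/2}\int_0^T\nabla g(X_t)\cdot dW_t,\qquad\langle M\rangle=2I.
$$
Thus $\mathbb Ee^{-M/2-I/4}=1$. With probability at least $1-e^{-\ell}$, all net points satisfy $-M/2-I/4\le H$, that is,
$$
I\le2\big(\mathcal L(f)-\mathcal L(E)\big)+4H.
$$
By (2.3), the net point nearest to an admissible surrogate therefore has $I\le CH$.

*Step 2: the transition density.* Let $x,y\in Q$ and $t\in[\frac12,1]$, and lift the process to $\mathbb R^d$. Its transition density is the free Gaussian density times the expectation of $e^{-\mathcal L(E)}$ over the Brownian bridge $\xi$ from $y$ to $x$, with $t$ in place of $T$ in (2.2).

The Gaussian density is at least $c\beta^{d/2}e^{-C\ell}$. We also have $|E(x)-E(y)|\le Cr^2$ and $|\nabla E(\xi)|\le C|\xi|$, and the second moment of the bridge is at most $Cr^2$ at all times. So the bridge expectation of $\mathcal L(E)$ is at most $C\ell$. Projecting to $\mathbb T$ only increases the density, and Jensen's inequality gives
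$$
p_t(y,x)\ge e^{-C\ell}/|Q|. \tag{3.4}
$$

*Step 3: from the path to the cube.* Let $n=\lfloor T\rfloor$. For a net point and $0\le i<n$, put
$$
Z_i=\int_i^{i+1}\min\{1,\beta|\nabla g(X_t)|^2\}\,dt,\qquad \bar Z_i=\mathbb E[Z_i\mid X_t,\ t\le i].
$$
Since $e^{-z}\le1-z/2$ on $[0,1]$, we have $\mathbb E\exp\sum_i(\bar Z_i/2-Z_i)\le1$. With probability at least $1-e^{-\ell}$, all net points therefore satisfy
$$
\sum_i\bar Z_i\le2\sum_iZ_i+2H\le8I+2H.
$$

By Lemma 3.3, $\mathbb P(X_i\notin Q,\ i<\tau)\le Ce^{-c\ell}$. By Markov's inequality and (3.1), at least half of $X_0,\dots,X_{n-1}$ lie in $Q$, except with probability $Ce^{-c\ell}$. Apply (3.4) at these times. For the net point nearest to $E_{NN}$ we obtain
$$
\frac1{|Q|}\int_Q\min\{1,\beta|\nabla g|^2\}\,dx\le e^{C\ell}\frac HT\le\frac{\sigma^2}{2\ell},
$$
provided $C_0$ is large. As $\sigma<1$, it follows that $r|\nabla g|\le\sigma/\beta$ on at least half of $Q$. Since $\sigma\ge1/T$, we have $r|\nabla h|\le C\sigma/\beta$ on the same set.

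*Step 4: the Taylor polynomial.* Apply (3.2) to each $\partial_jP_m$ and use $P_m(0)=0$. This bounds $\sup_Q|P_m|$ by the right side of (3.3). Bernstein's inequality states that $\sup_{|\zeta|\le1}|P|\le(1+\sqrt2)^m\sup_{[-1,1]}|P|$ for polynomials of degree $m$ in one variable. Applying it in each variable proves (3.3). ∎

We can now identify the observation time for the landscape. Let $\mathcal D$ be the closure of $\{f\in\mathcal C:f\not\sim E\}$. Say that $f$ *agrees with $E$ to order $m$* if $\partial^\alpha f(0)=\partial^\alpha E(0)$ for $1\le|\alpha|\le m$. Define
$$
m_*=\min\{m\ge2:\ \text{no }f\in\mathcal D\text{ agrees with }E\text{ to order }m\},\qquad\min\emptyset=\infty.
$$

**Theorem 3.6.** *Let $T=\beta^a$ with $a>0$ fixed, and let $\beta\to\infty$.*

*(i) If $a>m_*-2$, then with probability tending to one every admissible surrogate satisfies $E_{NN}\sim E$.*

*(ii) If $a<m_*-2$, there are $f_\beta\in\mathcal C$ with $f_\beta\not\sim E$ and $\mathrm{TV}(\mathbb P_E,\mathbb P_{f_\beta})\to0$.*

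**Proof.** (i) The set $\mathcal C$ is bounded in every $C^{j+2}$, so $\log N\le C_j(\beta T)^{d/j}$ for all $j$ [14]. Apply Lemma 3.5 with $m=m_*$ and $\ell=\sqrt{\log\beta}$. Then $r=\beta^{-1/2+o(1)}$ and $\sigma=\beta^{-a/2+o(1)}$, and the last term in (3.3) is $O(r^{m+1})$. For $1\le|\alpha|\le m$, Cauchy's estimate gives
$$
|\partial^\alpha h(0)|\le Cr^{-m}\big(\sigma/\beta+r^{m+1}\big)=\beta^{(m-2-a)/2+o(1)}+O(r)\to0.
$$
By compactness, $\max_{1\le|\alpha|\le m}|\partial^\alpha(f-E)(0)|$ is bounded away from zero on $\mathcal D$. Hence $E_{NN}\notin\mathcal D$ for large $\beta$.

(ii) Choose an integer $m$ with $a+2<m\le m_*$. Some $f\in\mathcal D$ agrees with $E$ to order $m-1$. Choose $f_\beta\in\mathcal C$ with $f_\beta\not\sim E$ and $\sup|\nabla(f_\beta-f)|\le(\beta T)^{-1}$. Then
$$
|\nabla(f_\beta-E)(x)|\le C|x|^{m-1}+(\beta T)^{-1}.
$$
By Lemma 3.4 and (3.1), the total variation distance is at most $Ce^{-c_0\beta}+C(\beta^{a+2-m}+\beta^{-1})^{1/2}$, which tends to zero. ∎

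Whether $m_*$ is finite depends on the regularity of the class. Let $(M_j)_{j\ge0}$ be a positive log-convex sequence with $M_0=1$, and put
$$
\mathcal C_M(B)=\{f\in C^\infty(\mathbb T):\ |\partial^\alpha f|\le BM_{|\alpha|}\text{ for all }\alpha\}.
$$

**Theorem 3.7.** *Let $E\in\mathcal C_M(B_0)$ be Morse–Smale, and let $\mathcal C=\mathcal C_M(B)$.*

*(i) If $\sum_jM_{j-1}/M_j=\infty$, then $m_*<\infty$ for every $B\ge B_0$. Thus polynomial observation time suffices.*

*(ii) If $\sum_jM_{j-1}/M_j<\infty$ and $0<u<D$, then for all large $B$ there is $f\in\mathcal C$ with $f\not\sim E$ such that $\mathrm{TV}(\mathbb P_E,\mathbb P_f)\to0$ for $T=e^{\beta u}$.*

**Proof.** (i) Suppose $m_*=\infty$. The sets of $f\in\mathcal D$ that agree with $E$ to order $m$ are nonempty, compact and nested. So some $f\in\mathcal D$ agrees with $E$ to all orders.

The Denjoy–Carleman theorem [11, Theorem 1.3.8] states that, when the series diverges, a function of one variable with $|g^{(j)}|\le C^{j+1}M_j$ is determined by its Taylor series at one point. Applied on lines through $0$, it shows that $f-E$ is constant. By (2.5), a neighborhood of $f$ then has the landscape of $E$. This contradicts $f\in\mathcal D$.

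(ii) We use the construction in [11, Theorem 1.3.5]. For a positive, nonincreasing, summable sequence $(a_j)_{j\ge0}$, it gives a smooth $g\ge0$ of integral one, supported in $[0,\sum a_j]$, with $|g^{(j)}|\le2^j/(a_0\cdots a_j)$.

Take $a_0=\eta$ and $a_j=\min\{\eta,2M_{j-1}/M_j\}$. Then $|g^{(j)}|\le C_\eta M_j$, and $\sum a_j\to0$ as $\eta\to0$. Since $M_iM_j\le M_{i+j}$, tensor products give nonnegative bumps in $\bigcup_B\mathcal C_M(B)$ with arbitrarily small support.

Let $E$ have $n$ critical points, and fix $u<u'<D$. Add to $E$ such bumps, of height greater than $2\max|E|$, in $n+1$ disjoint cubes inside $\{V>u'\}$. The resulting $f$ lies in $\mathcal C_M(B)$ for large $B$. It has a local maximum in each cube, so $f\not\sim E$. Since $f=E$ on $U_{u'}$, Lemmas 3.3 and 3.4 bound the total variation distance by $Ce^{\beta(u-\theta u')}$. Choose $\theta>u/u'$. ∎

Part (ii) covers every Gevrey class $M_j=(j!)^q$ with $q>1$. Such smoothness therefore does not justify predicting unobserved saddle points.

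## 4. Sharp Error Estimates for Analytic Energies

In this section $\mathcal C=\mathcal A_\rho(B)$. Define
$$
b(\zeta)=\prod_{j\in\mathbb Z}\tanh^2\frac{\pi(\zeta+2\pi j)}{4\rho},\qquad G(y)=-\tfrac12\log b(y)=\sum_{j\in\mathbb Z}\log\coth\frac{\pi|y+2\pi j|}{4\rho}. \tag{4.1}
$$
The function $b$ is $2\pi$-periodic and holomorphic for $|\operatorname{Im}\zeta|<2\rho$. It has modulus one on $|\operatorname{Im}\zeta|=\rho$, and its only zero modulo $2\pi$ is a double zero at $0$. Thus $b$ maps the annulus $\{|\operatorname{Im}\zeta|<\rho\}/2\pi\mathbb Z$ properly onto the unit disc, and $G$ is the Green function of this annulus with pole $0$, restricted to the real circle.

The function $G$ is convex on $(0,2\pi)$ and symmetric about $\pi$, so it decreases on $(0,\pi]$. Put $\psi(z)=\max_j|b(z_j)|$. This function is Lipschitz on $\Omega$, and for some $c_1\in(0,1)$,
$$
c_1|z|_\infty^2\le\psi(z)\le C|z|_\infty^2\ \text{ on }\Omega,\qquad\psi(x)=e^{-2G(|x|_\infty)}\le e^{-2G(\pi)}\ \text{ on }\mathbb T. \tag{4.2}
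$$

The following lemma carries smallness from the well to the whole torus. It is a case of the classical two-constants theorem combined with the product property of extremal functions [8]. We include a direct proof.

**Lemma 4.1.** *Let $h$ be holomorphic with $|h|\le A$ on $\Omega$. Suppose that $|h|\le A\psi_0^\kappa$ on $\{\psi\le\psi_0\}$, where $0<\psi_0<1$ and $\kappa\ge1$. Then $|h|\le A\max\{\psi,\psi_0\}^\kappa$ on $\Omega$. Moreover, if $x\in\mathbb T$ and $\max\{\psi(x),\psi_0\}\le\lambda$, then*
$$
|\partial^\alpha h(x)|\le C(\rho,\lambda)\,A\,\kappa^{|\alpha|}\lambda^\kappa,\qquad|\alpha|\le3. \tag{4.3}
$$

**Proof.** Assume $A=1$. Fix $z$ with $\psi(z)>\psi_0$, and put $w_j=b(z_j)/\psi(z)$. For $|\zeta|<1$ define
$$
v(\zeta)=\max\{\log|h(y)|:\ y\in\Omega,\ b(y_j)=\zeta w_j\text{ for all }j\}.
$$
The fibres of $b$ are finite and vary continuously, so $e^v$ is continuous. Away from finitely many $\zeta$, the solutions $y$ form local holomorphic branches, with $y_j\equiv0$ when $w_j=0$. There $v$ is a maximum of finitely many subharmonic functions. The exceptional points are removable, so $v$ is subharmonic in the disc or identically $-\infty$.

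We have $v\le0$, and $v\le\kappa\log\psi_0$ on $|\zeta|=\psi_0$. The maximum principle gives $v(\zeta)\le\kappa\log|\zeta|$ for $\psi_0\le|\zeta|<1$. Taking $\zeta=\psi(z)$ proves the first claim.

On the polydisc of radius $\rho/(2\kappa)$ about $x$ we now have $|h|\le(\lambda+C/\kappa)^\kappa\le e^{C/\lambda}\lambda^\kappa$. Cauchy's estimate gives (4.3). ∎

We first evaluate the critical exponent of Theorem 3.6.

**Theorem 4.2.** *Let $E$ be Morse–Smale with $\|E\|_\rho<\infty$. Then $m_*<\infty$ for every $B\ge\|E\|_\rho$, and*
$$
\lim_{B\to\infty}\frac{m_*}{\log B}=\frac1{G(\pi)}.
$$

**Proof.** Let $f\in\mathcal A_\rho(B)$ agree with $E$ to order $m$, and put $h=f-E-(f-E)(0)$. Then $|h|\le4B$, and $h=O(\psi^{(m+1)/2})$ near $0$. Lemma 4.1 applies with $\kappa=m/2$ and small $\psi_0$, and gives
$$
\|h\|_{C^2}\le CBm^2e^{-mG(\pi)}.
$$
When the right side is below a constant depending only on $E$, (2.5) shows that $f\notin\mathcal D$. This proves finiteness and the upper limit.

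For the lower limit, let $E$ have $n$ critical points. Fix a small $\eta>0$ and points $\pi-\eta<y_0<\dots<y_{n+1}<\pi$. Let $q(\zeta)$ be the positive multiple of $\prod_i(\cos\zeta-\cos y_i)$ with $\|q\|_\rho=1$. For $B\ge2\|E\|_\rho$ and an integer $p\ge2$, the function
$$
f(z)=E(z)+\tfrac B2\,b(z_1)^pq(z_1)
$$
lies in $\mathcal A_\rho(B)$ and agrees with $E$ to order $2p-1$.

The perturbation vanishes on the boundary of each slab $\{y_i\le x_1\le y_{i+1}\}$. In the middle of the slab its modulus is at least $c_\eta Be^{-2pG(\pi-\eta)}$. If this exceeds $2\max|E|$, then $f$ has an interior extremum in each of the $n+1$ slabs. In that case $f\not\sim E$, so $m_*\ge2p$. Hence $m_*\ge\log B/G(\pi-\eta)-C_\eta$. Let $B\to\infty$ and then $\eta\to0$. ∎

We next consider a single nondegenerate critical point $x^*\ne0$ of any index. Set
$$
\gamma=G(|x^*|_\infty).
$$
If $f=E+h$ and $\|\nabla h\|_{C^1}$ is small, the inverse function theorem gives unique critical points $x^*_f$ and $x^0_f$ of $f$ near $x^*$ and $0$, with unchanged indices. The *barrier* is $\mathcal B(f)=f(x_f^*)-f(x_f^0)$. Taylor's formula gives
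$$
\begin{aligned}
&c|\nabla h(x^*)|\le|x_f^*-x^*|\le C|\nabla h(x^*)|,\\
&\mathcal B(f)-\mathcal B(E)=h(x^*)-h(0)+O\big(|\nabla h(x^*)|^2+|\nabla h(0)|^2\big).
\end{aligned} \tag{4.4}
$$
We write $x^*_{NN}$ for $x_f^*$ when $f=E_{NN}$.

**Theorem 4.3.** *Let $\|E\|_\rho<B$. There are $k_0,c,C>0$ such that the following holds for all real $k$ with $k_0\le k\le c\beta$. Put*
$$
T=(\beta/k)^k,\qquad s=\log(\beta/k).
$$

*(i) With probability at least $1-C\beta^{-c}$, every admissible surrogate satisfies $\|\nabla(E_{NN}-E)\|_{C^2}\le Ce^{-kG(\pi)/2}$ and*
$$
|\mathcal B(E_{NN})-\mathcal B(E)|+k^{-1}|x^*_{NN}-x^*|\le e^{-\gamma k+C(1+k/s)}.
$$

*(ii) There are $f_1,f_2\in\mathcal A_\rho(B)$ with $\mathrm{TV}(\mathbb P_E,\mathbb P_{f_i})\le C/\beta$ and $\|f_i-E\|_{C^2}\le Ce^{-kG(\pi)/2}$ such that*
$$
\min\big\{\mathcal B(f_1)-\mathcal B(E),\ |x^*_{f_2}-x^*|\big\}\ge e^{-\gamma k-C(1+k/s)}.
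$$

**Proof.** Put $\ell=k+s$. Then $\log\beta\le\ell\le\beta$, $\log T=ks$ and $\ell/s=1+k/s$. The constants denoted by $C$ below do not change when $k_0$ increases or $c$ decreases. We may therefore assume that $k$ and $s$ are as large as needed, and that $T\le e^{c_0\beta}$.

(i) Truncating Fourier series and rounding the coefficients gives
$$
\log N\le C(\log\beta T)^{d+1}\le e^{C\ell}.
$$
In Lemma 3.5 we therefore have $\sigma\le e^{-ks/2+C\ell}<1$. The radius satisfies $r^2=e^{-s}(1+s/k)$, so $e^{-s}\le r^2\le e^{-s/2}$. The failure probability is at most $Ce^{-c\ell}\le C\beta^{-c}$.

Let $h$ be as in that lemma, so that $|h|\le4B$ on $\Omega$, and take $m=\lceil2k\rceil$. The homogeneous part of degree $j$ of $h$ is at most $4B(|z|_\infty/\rho)^j$ in modulus. Hence
$$
\sup_{|z|_\infty\le2r}|h-P_m|\le(Cr)^{m+1}\le e^{-ks/2+C\ell}.
$$
By Cauchy's estimate, a bound of the same form holds for $r\sup_Q|\nabla(h-P_m)|$. Inserting these bounds in (3.3) gives, for some $C_1>0$,
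$$
\sup_{|z|_\infty\le r}|h(z)|\le4B\,e^{-ks/2+C_1\ell}.
$$

Put $\psi_0=c_1e^{-s}$. By (4.2), this polydisc contains $\{\psi\le\psi_0\}$. So Lemma 4.1 applies with
$$
2\kappa=\frac{ks-2C_1\ell}{s+\log(1/c_1)},\qquad k-C(1+k/s)\le2\kappa\le k.
$$
In particular $2\kappa\ge3k/4$. With $\lambda=e^{-2G(\pi)}$, estimate (4.3) gives $\|h\|_{C^3}\le Ce^{-kG(\pi)/2}$, so (4.4) applies. With $\lambda=e^{-2\gamma}$ it gives
$$
|h(x^*)|+k^{-1}|\nabla h(x^*)|+k^{-1}|\nabla h(0)|\le e^{-\gamma k+C(1+k/s)}.
$$
Since $k^2e^{-\gamma k}$ is bounded, (4.4) proves (i).

(ii) Order the coordinates so that $|x_1^*|=|x^*|_\infty$. Put $\eta=(B-\|E\|_\rho)/\cosh\rho$. For an integer $p$ with $k/2\le p\le k$, define
$$
h_1(z)=\eta\,b(z_1)^p,\qquad h_2(z)=\eta\,b(z_1)^p\sin(z_1-x_1^*),\qquad f_i=E+h_i.
$$
Then $f_i\in\mathcal A_\rho(B)$ and $\|h_i\|_{C^2}\le Cp^2e^{-2pG(\pi)}\le Ce^{-kG(\pi)/2}$.

On $\mathbb T$ we have $|\nabla h_i(x)|\le C^p|x|^{2p-1}$. By Lemma 3.4 and (3.1), there is $C_2\ge1$ with
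$$
\mathrm{TV}(\mathbb P_E,\mathbb P_{f_i})\le Ce^{-c_0\beta}+\big(\beta^2T(C_2p/\beta)^{2p}\big)^{1/2}. \tag{4.5}
$$
Let $K=4+2\log C_2$ and choose $p=\lceil(k+K\ell/s)/2\rceil$. This is at most $k$ when $k$ and $s$ are large. Then $p/\beta\le e^{-s}$ and $2ps\ge ks+K\ell$, so
$$
\log\big(\beta^2T(C_2p/\beta)^{2p}\big)\le2\ell+ks+2\ell\log C_2-(ks+K\ell)=-2\ell.
$$
Thus (4.5) is at most $C/\beta$. Finally,
$$
h_1(x^*)=|\nabla h_2(x^*)|=\eta e^{-2p\gamma},\qquad|\nabla h_1(x^*)|\le Cpe^{-2p\gamma},
$$
and $h_1$ and $\nabla h_1$ vanish at $0$. For large $k$, (4.4) shows that both quantities in (ii) are at least $ce^{-2p\gamma}$. Since $2p\le k+C(1+k/s)$, the proof is complete. ∎

If $\log T=O(\log^2\beta)$, then $k/s$ is bounded, and the two bounds for the barrier agree up to a constant factor. If $k\to\infty$ and $\log T=o(\beta)$, both the barrier error and the location error are $e^{-(\gamma+o(1))k}$. For $T=\beta^a$ we have $k\to a$. So a fixed small barrier accuracy $\varepsilon$ requires, and is attained with,
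$$
T=\beta^{\gamma^{-1}\log(1/\varepsilon)+O(1)}.
$$

Theorem 4.3 also supplies the accuracy hypothesis of NN-HiSD. It is shown in [15, Section 3] that if $\|\nabla(E_{NN}-E)\|_{C^2}$ is below a constant depending on $E$, then (2.4) converges linearly to $x^*_{NN}$ from a fixed neighborhood of $x^*$. The step size is $2/(L+\mu)$, where $[\mu,L]$ contains the moduli of the Hessian eigenvalues of $E$ near $x^*$. Together with part (i), this gives the following.

**Corollary 4.4.** *In the setting of Theorem 4.3, with $k_0$ large enough, the following holds with probability at least $1-C\beta^{-c}$. Iteration (2.4), with $J$ the index of $x^*$ and the step size above, converges linearly from a fixed neighborhood of $x^*$. Its limit lies within $k\,e^{-\gamma k+C(1+k/s)}$ of $x^*$.*

Transition rates are harder to learn, because the barrier is multiplied by $\beta$. Let $x^*$ have index one, and let $\lambda_f$ be the negative eigenvalue of $\nabla^2f(x_f^*)$. We estimate the Eyring–Kramers rate
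$$
\mathcal K_\beta(f)=\frac{|\lambda_f|}{2\pi}\sqrt{\frac{\det\nabla^2f(x_f^0)}{|\det\nabla^2f(x_f^*)|}}\;e^{-\beta\mathcal B(f)}.
$$
See [2] for its relation to mean transition times.

**Corollary 4.5.** *Let $\|E\|_\rho<B$ and $\beta\to\infty$. Suppose $T\ge1$ and $\log T=o(\beta)$, and define $\omega=\omega(\beta)$ by*
$$
T=\Big(\frac{\beta}{\log\beta}\Big)^{(\log\beta)/\gamma}\beta^{\omega}.
$$

*(i) If $\omega\to+\infty$, then $\mathcal K_\beta(E_{NN})/\mathcal K_\beta(E)\to1$ in probability for admissible surrogates.*

*(ii) If $\omega\to-\infty$, there are $f_\beta\in\mathcal A_\rho(B)$ with $\mathrm{TV}(\mathbb P_E,\mathbb P_{f_\beta})\to0$ and $\mathcal K_\beta(f_\beta)/\mathcal K_\beta(E)\to0$.*

**Proof.** In (ii) we may increase $T$ to at least $(\beta/k_0)^{k_0}$. This preserves $\omega\to-\infty$ and can only increase total variation. So in both cases $T=(\beta/k)^k$ with $k_0\le k=o(\beta)$, and $s\to\infty$.

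Put $k_*=(\log\beta)/\gamma$ and $\varphi(k)=k\log(\beta/k)$. Then
$$
\varphi(k)-\varphi(k_*)=(\omega+O(1))\log\beta,
$$
and $0<\varphi'\le\log\beta$ on $[1,\beta/e)$. Hence $k-k_*\to+\infty$ in case (i), and $k-k_*\to-\infty$ in case (ii).

In case (i), Theorem 4.3 gives
$$
\beta|\mathcal B(E_{NN})-\mathcal B(E)|\le e^{-\gamma(k-k_*)+C(1+k/s)}.
$$
If $k\le2k_*$, then $k/s$ is bounded and the right side tends to zero. If $k>2k_*$, the exponent is at most $C-\gamma k/4$ for large $\beta$, with the same conclusion. The prefactor converges because $\|\nabla(E_{NN}-E)\|_{C^2}\to0$.

In case (ii), $k/s$ is bounded. The function $f_\beta=f_1$ satisfies
$$
\beta\big(\mathcal B(f_\beta)-\mathcal B(E)\big)\ge ce^{\gamma(k_*-k)}\to\infty,
$$
while its prefactor stays bounded. ∎

The cost depends strongly on the ratio of the distance to the strip width. For $|x^*|_\infty=1$, formula (4.1) gives $\gamma\approx1.02$ when $\rho=2$, but $\gamma\approx0.086$ when $\rho=\frac12$.

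## 5. Extension to Equilibrium Snapshots

Imaging experiments produce snapshots instead of paths. Suppose that $T$ is an integer and that we observe independent points $X_1,\dots,X_T$ with density $p_E\propto e^{-\beta E}$. Let $\mathbb P_f$ now denote the law of $T$ samples from $p_f$, and let $\mathcal L(f)=-\sum_i\log p_f(X_i)$.

**Theorem 5.1.** *Suppose that $0$ is the unique global minimum of $E$. Then Proposition 2.1, Theorems 3.6(i), 3.7 and 4.3, and Corollaries 4.4 and 4.5 hold for snapshots.*

**Proof.** The new loss is convex and satisfies (2.3). We have $c|x|^2\le V\le C|x|^2$ on $\mathbb T$, so $p_E$ is comparable to $\beta^{d/2}e^{-\beta V}$. The proofs of the listed results use the law of the data in three places.

*Lemma 3.5.* For a net point $f$, put $\mathsf h_f^2=\int(\sqrt{p_f}-\sqrt{p_E})^2$. Then
$$
\mathbb Ee^{-(\mathcal L(f)-\mathcal L(E))/2}=(1-\mathsf h_f^2/2)^T\le e^{-T\mathsf h_f^2/2}.
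$$
With probability at least $1-e^{-\ell}$, the net point nearest to any admissible surrogate therefore has $T\mathsf h_f^2\le CH$.

Write $\sqrt{p_f/p_E}=e^{-\beta(f-E+c_f)/2}$ with $c_f$ constant. Since $p_E\ge e^{-C\ell}/|Q|$ on $Q$, for large $C_0$ we have
$$
\big|e^{-\beta(f-E+c_f)/2}-1\big|\le\sigma/2
$$
on at least half of $Q$. On that set $|h+c'|\le C\sigma/\beta$ for some constant $c'$.

Apply (3.2) to $P_m+c'$, using $\sup_Q|h-P_m|\le\sqrt d\,r\sup_Q|\nabla(h-P_m)|$. Evaluating at $0$ bounds $c'$. Bernstein's inequality then gives (3.3).

*Theorem 3.7(ii).* There $f\ge E$, with equality outside $\{V>u'\}$. So $p_f\ge p_E$ outside that set, and
$$
\mathrm{TV}(\mathbb P_E,\mathbb P_f)\le T\int_{\{V>u'\}}p_E\le C\beta^{d/2}e^{\beta(u-u')}\to0.
$$

*Estimate (4.5).* For large $p$ we have $|h_i|\le C|x|^2e^{-2pG(\pi)}\le V/2$. The relative entropy of $p_E$ with respect to $p_{f_i}$ is then
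$$
\beta\int h_ip_E+\log\int e^{-\beta h_i}p_E\le\beta^2\int h_i^2e^{\beta|h_i|}p_E\le C^p\beta^{2+d/2}\int|x|^{4p}e^{-c\beta|x|^2}dx\le\beta^2(C_2p/\beta)^{2p}.
$$
Multiplying by $T$ and applying Pinsker's inequality gives (4.5). ∎

We do not claim Theorem 3.6(ii) for snapshots, because snapshots also reveal which minimum is global.

## 6. Conclusions

For a Morse–Smale energy with a known analytic bound, the fluctuations in a single well determine the whole solution landscape in observation time polynomial in $\beta$. A constrained tanh network attains the critical exponent. It also attains the optimal barrier error and the quasi-polynomial threshold for Eyring–Kramers rates. A prediction of an unobserved saddle point can thus be justified, but the justification rests on the a priori bound. The critical exponent grows like $\log B$, and without quasianalyticity a large bound forces exponential time.

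The results are asymptotic in $\beta$ for fixed dimension, and they assume that the model generating the data is exact. They do not certify any particular experimental landscape. It remains open how the thresholds change for underdamped or adaptively biased dynamics, and how the constants grow with the dimension for energies with local interactions.
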